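\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Typical large $\eps$-commuting self-adjoint matrices have joint diagonalization error\\ of order $\eps^2\log(1/\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Glashoff and Bronstein bounded the joint diagonalization error $J$ of two self-adjoint $n\times n$ matrices of unit Frobenius norm in terms of their commutator. We find the optimal lower bound valid for all such pairs; it exceeds theirs by a factor of at most two. We then consider a pair drawn uniformly among those whose commutator has Frobenius norm at most $\eps/\sqrt n$. If $\eps$ is below an absolute constant and $n\ge\eps^{-50}$, then $J$ is of order $\eps^2\log(1/\eps)$ with probability exponentially close to one.
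\end{abstract}

\section{Introduction}

Lin's theorem \cite{Lin} says that two almost commuting self-adjoint contractions lie near a commuting pair. Glashoff and Bronstein \cite{GB} used it to relate the joint diagonalization error $J$ to the Frobenius norm $\delta$ of the commutator, and proposed $\delta$ as a cheap substitute for $J$. For matrices of unit Frobenius norm they proved $\delta^2/4\le J\le n\,\epsilon_2(\delta)$, where $\epsilon_2(\delta)\to0$ as $\delta\to0$. They compared the lower bound with random pairs, and noted that the available upper bounds do not give realistic values.

Later upper bounds are best stated in terms of $\eps=\sqrt n\,\delta$. Improving on \cite{Glebsky,FK}, Bansil and Kachkovskiy \cite{BK} proved a bound that gives $J=O(\eps^{2/3})$ when both operator norms are $O(n^{-1/2})$. The optimal operator norm version of Lin's theorem, due to Kachkovskiy and Safarov \cite{KS}, gives $J=O(\eps)$ at best. This leaves a wide gap above the lower bound $\eps^2/(4n)$, and examples show that no inequality valid for all pairs can close it (Remarks~\ref{r:tight} and~\ref{r:worst}).

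In this paper, we determine where in this gap most pairs lie. Our result is that {\em for small $\eps$ and $n\ge\eps^{-50}$, all but an exponentially small fraction of the pairs with commutator norm at most $\eps/\sqrt n$ have error of order $\eps^2\log(1/\eps)$}. For these pairs the lower bound of \cite{GB} improves by a factor of order $n\log(1/\eps)$, and by no more. We also find the exact lower bound for arbitrary pairs.

Our random pairs are the fixed-norm counterpart of Hoppe's two-matrix model \cite{Hoppe,KKN}. That model is known to become commutative at strong coupling, as measured by traces of polynomials in the two matrices \cite{BHH,GMS,MM}. As far as we know, the order of the distance to commuting matrices has not been determined before in either setting.

\section{Background}

Self-adjoint matrices are either real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). We write $\nF{\cdot}$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\langle X,Y\rangle=\re\tr(X^*Y)$. Following \cite{GB}, we put $\mathrm{off}(X)=\sum_{i\ne j}|x_{ij}|^2$ and
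$$J(A,B)=\min_{U^*U=I}\ \mathrm{off}(U^*AU)+\mathrm{off}(U^*BU),$$
where $U$ is complex unitary for both values of $\beta$. Equivalently, $J(A,B)$ is the squared Frobenius distance from $(A,B)$ to the commuting Hermitian pairs (cf.\ \cite{BGL}), or from $A+\mathrm iB$ to the normal matrices. In particular, $\sqrt J$ is $1$-Lipschitz.

Let $\PP_{n,\delta}$ be the law of two independent matrices $A,B$, uniform on the unit Frobenius sphere of self-adjoint $n\times n$ matrices, conditioned on $\nF{[A,B]}\le\delta$. Our main result is the following.

\begin{theo}[\bf main theorem]\label{t:main}
There are absolute constants $c_1,c_2,\eps_0>0$ such that if $n^{-1/50}\le\eps\le\eps_0$ and $\delta=\eps/\sqrt n$, then
$$c_1\,\eps^2\log(1/\eps)\ \le\ J(A,B)\ \le\ c_2\,\eps^2\log(1/\eps)$$
with $\PP_{n,\delta}$-probability at least $1-2e^{-n}$.
\end{theo}

Section~3 gives the exact lower bound for arbitrary pairs, and then proves the left inequality in the larger range $n^{-1/2}\le\eps\le\eps_0$. Section~4 proves the right inequality.

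The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. The constant $\eps_0$ is chosen last, so that $\eps$ is small and $n$ is large. We abbreviate $\ell=\log(1/\eps)$. We use the Gaussian Poincar\'e, concentration and isoperimetric inequalities \cite{BLM}, Weyl's integration formula \cite{AGZ}, and two further standard facts.
\begin{itemize}
\item[(F1)] A self-adjoint or skew-adjoint matrix of size at most $n$, whose entries on and above the diagonal are independent centered Gaussians of variance at most $s$, has expected operator norm $\lesssim\sqrt{ns}$.
\item[(F2)] If $z_1,\dots,z_n\in\RR^d$, $d\le2$, and $\sum|z_i|^2\le5n$, then for $t\le1$ at least $ct^dn^2$ pairs $(i,j)$ satisfy $|z_i-z_j|\le t$. (Half of the points lie in a fixed ball. Cut it into $O(t^{-d})$ cells and apply Cauchy--Schwarz.)
\end{itemize}

\section{Lower bound}

\begin{theo}[\bf lower bound for all pairs]\label{t:all}
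If $A,B$ are self-adjoint and $\nF A=\nF B=1$, then
$$J(A,B)\ge1-\sqrt{1-\tfrac12\nF{[A,B]}^2}.$$
\end{theo}

\begin{proof}
Diagonalizing $A$ shows that $J\le1$, and we may assume $J>0$. In an optimal basis, split $A=D_A+X$ and $B=D_B+Y$ into diagonal and off-diagonal parts. Put $d=\nF{D_A}^2+\nF{D_B}^2=2-J$ and
$$\psi(t)=\nF{[D_A,Y]+[X,D_B]+t[X,Y]}.$$
Let $z_i\in\RR^2$ be the pair of $i$th diagonal entries. Since $|z_i-z_j|^2\le2d$,
$$\psi(0)^2\le\sum_{i\ne j}|z_i-z_j|^2\big(|x_{ij}|^2+|y_{ij}|^2\big)\le2dJ.$$
For $t=\sqrt{d/J}\ge1$, the B\"ottcher--Wenzel inequality $\nF{[P,Q]}\le\sqrt2\,\nF P\nF Q$ \cite{BW} gives
$$\psi(t)=\frac{\nF{[D_A+tX,D_B+tY]}}{t}\le\frac{d+t^2J}{\sqrt2\,t}=\sqrt{2dJ}.$$
As $\psi$ is convex, $\nF{[A,B]}^2=\psi(1)^2\le2J(2-J)$, which is the claim.
\end{proof}

\begin{remark}\label{r:tight}
The bound is attained for every $n\ge2$ and every possible commutator norm. Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices and $0\le\theta\le\pi/2$. Pad $A=\sigma_z/\sqrt2$ and $B=(\cos\theta\,\sigma_z+\sin\theta\,\sigma_x)/\sqrt2$ with zeros. Then $\nF{[A,B]}=\sqrt2\sin\theta$, and the eigenbasis of $A+B$ has error $1-\cos\theta$. So the best function $\epsilon_1$ in the main theorem of \cite{GB} is $1-\sqrt{1-x^2/2}$, which lies between $x^2/4$ and $x^2/2$.
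\end{remark}

Most pairs satisfy a much stronger bound.

\begin{theo}[\bf lower bound for most pairs]\label{t:lower}
If $n^{-1/2}\le\eps\le\eps_0$ and $\delta=\eps/\sqrt n$, then $J(A,B)\ge c_1\eps^2\ell$ with $\PP_{n,\delta}$-probability at least $1-e^{-n}$.
\end{theo}

From now on we work with a rescaled model. Let $A=\mathrm{diag}(a)$ with $|a|^2=n$, and let
$$\Omega_a=\{B=B^*:\ \nF B^2\le n,\ \nF{[A,B]}\le\eps\nF B\}.$$
Let $\PP$ be the law of $(a,B)$ with density proportional to $\prod_{i<j}|a_i-a_j|^\beta$ on the set $\{|a|^2=n,\ B\in\Omega_a\}$. By Weyl's formula, $(A/\sqrt n,B/\nF B)$ has law $\PP_{n,\delta}$ up to simultaneous conjugation. By the definition of $J$ and by polar coordinates in $B$,
\begin{equation}\label{e:scale}
\frac{J(A,B)}n\le J\Big(\frac A{\sqrt n},\frac B{\nF B}\Big)\le\frac{J(A,B)}{\nF B^2},
\qquad \PP\big(\nF B^2<\tfrac n2\big)\le2^{-n^2/4}.
\end{equation}

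Let $b$ be the diagonal of $B$ and let $K=[A,B]$, so that $K_{ij}=(a_i-a_j)b_{ij}$. Almost surely, $(a,b,K)$ determines $B$. The matrix $K$ is skew-adjoint with zero diagonal, and such matrices form a real space of dimension $m=\beta n(n-1)/2$. Let $\PP_0$ be the law under which $a,b,K$ are independent, $a$ is uniform on the sphere $|a|^2=n$, $b$ is uniform in the ball $|b|^2\le n$, and $K$ is centered isotropic Gaussian with variance $n\eps^2/m$ in each orthonormal coordinate.

The proof of Theorem~\ref{t:lower} uses three auxiliary results. The first compares the commutator with white noise.

\begin{lem}\label{l:compare}
If $n^{-1/2}\le\eps\le1$, then $\PP\le e^{C_0n^2\eps^2}\,\PP_0$ for an absolute constant $C_0$.
\end{lem}

\begin{proof}
The Jacobian of $(b_{ij})_{i<j}\mapsto(K_{ij})_{i<j}$ is $\prod_{i<j}|a_i-a_j|^\beta$. Hence under $\PP$ the triple $(a,b,K)$ is uniform on a subset $\mathcal S$ of
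$$\{|a|^2=n\}\times\{|b|^2\le n\}\times\{\nF K^2\le n\eps^2\}.$$
The uniform density on the last ball is at most $\Gamma(\frac m2+1)(2e/m)^{m/2}\lesssim n$ times the Gaussian density of $K$. Since $n\le n^2\eps^2$, it suffices to show that $\mathcal S$ has relative volume at least $e^{-Cn^2\eps^2}$. We choose $a$, $K$ and $b$ in turn.

A uniform $a$ can be written as $\sqrt n\,g/|g|$ with $g$ standard Gaussian. With probability at least $n!\,(c/n)^n\ge e^{-Cn}$, each interval $[\frac kn-\frac1{2n},\frac kn]$, $1\le k\le n$, contains a coordinate of $g$. In that case $|g|\le\sqrt n$, and after reordering, $|a_i-a_j|\ge|i-j|/(2n)$.

Fix such an $a$. Let $\tilde K$ be uniform in the ball of radius $\eps\sqrt{n-1}$, which has relative volume at least $e^{-n}$. Put
$$W=\lceil64n\eps^2\rceil,\qquad K_{ij}=\min(1,|i-j|/W)\,\tilde K_{ij}.$$
This map is a contraction with Jacobian at least $(W!/W^W)^{\beta n}\ge e^{-\beta nW}$. Since $\EE|\tilde K_{ij}|^2\le\eps^2/n$,
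$$\EE\,\mathrm{off}(B)\le\sum_{i\ne j}\frac{4n\eps^2}{\max(|i-j|,W)^2}\le\frac{16n^2\eps^2}W\le\frac n4.$$
By Markov's inequality, the set of $K$ with $\nF K\le\eps\sqrt{n-1}$ and $\mathrm{off}(B)\le n/2$ has relative volume at least $\frac12e^{-n-\beta nW}$.

For each such $K$, the set of $b$ with $n-1\le|b|^2+\mathrm{off}(B)\le n$ has relative volume at least $2^{-n/2}(1-e^{-1/2})$. All the triples obtained lie in $\mathcal S$, and multiplying the three bounds completes the proof.
\end{proof}

The second result rules out clustering of eigenvalues. Let $N(t)$ be the number of pairs $(i,j)$ with $|a_i-a_j|\le t$.

\begin{lem}\label{l:spread}
If $n^{-1/2}\le\eps\le1$, then with $\PP$-probability at least $1-e^{-2n}$,
\begin{equation}\label{e:spread}
N(t)\le C_1tn^2\quad\text{for all }t\ge\eps^2,
\end{equation}
where $C_1$ is an absolute constant.
\end{lem}

\begin{proof}
Consider the sum of $|K_{ij}|^2$ over the pairs with $|a_i-a_j|\le\eps^2$. Under $\PP$ it is at most $\eps^4\nF B^2\le n\eps^4$. Under $\PP_0$ and given $a$, it is $n\eps^2/m$ times a chi-square variable with $p=\beta(N(\eps^2)-n)/2$ degrees of freedom. Such a variable is at most $m\eps^2$ with probability at most $e^{m\eps^2/2}2^{-p/2}$. By Lemma~\ref{l:compare}, $\PP(N(\eps^2)>Cn^2\eps^2)\le e^{-2n}$ if $C$ is large.

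Now cut $\RR$ into consecutive intervals of length $\eps^2$, the $k$th containing $n_k$ of the $a_i$. Then $N(t)\le(2t/\eps^2+3)\sum_kn_k^2\le5t\eps^{-2}N(\eps^2)$ for $t\ge\eps^2$.
\end{proof}

The third result turns a test matrix into a lower bound on $J$.

\begin{lem}\label{l:dual}
For self-adjoint $A,B$ and any matrix $H$, the error $J=J(A,B)$ satisfies
$$\langle H,[A,B]\rangle\le\sqrt J\,\big(\nF{[H,A]}^2+\nF{[H,B]}^2\big)^{1/2}+\|H\|_2\,J.$$
\end{lem}

\begin{proof}
Let $A-X$ and $B-Y$ commute, with $\nF X^2+\nF Y^2=J$. Then $[A,B]=[X,B]+[A,Y]-[X,Y]$, so
$$\langle H,[A,B]\rangle=\langle[H,B],X\rangle-\langle[H,A],Y\rangle-\langle H,[X,Y]\rangle.$$
Apply Cauchy--Schwarz to the first two terms, and bound the third by $2\|H\|_2\nF X\nF Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
By \eqref{e:scale}, it suffices to show that $J(A,B)\gtrsim n\eps^2\ell$ under $\PP$.

\emph{A rough commuting approximation.} Let $h=\eps^{1/3}$ and $\theta\in[0,h)$. Group the indices into blocks according to the interval $[\theta+kh,\theta+(k+1)h)$ containing $a_i$. Obtain $A_0$ from $A$ by rounding each $a_i$ down to the endpoint of its interval, and let $B_0$ be the block diagonal part of $B$. We average over the cuts, much as in \cite{BK}. The mean of $\nF{B-B_0}^2$ over $\theta$ is at most
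$$h^{-1}\sum_{i,j}|a_i-a_j|\,|b_{ij}|^2\le h^{-1}\nF K\nF B\le nh^2.$$
Thus, for at least half of all $\theta$,
\begin{equation}\label{e:rough}
\nF{A-A_0}^2+\nF{B-B_0}^2\le3nh^2.
\end{equation}

Pass to a basis that diagonalizes each block of $B_0$, chosen as a measurable function of these blocks, and real if $\beta=1$. Let $z_i\in\RR^2$ be the joint eigenvalues of $(A_0,B_0)$. They satisfy $\sum|z_i|^2\le5n$. Put
$$\omega_{ij}=\frac1{|z_i-z_j|^2+h}\quad\text{for $i,j$ in different blocks},$$
put $\omega_{ij}=0$ otherwise, and let $\Lambda=\sum\omega_{ij}$. These weights are suggested by the masses of the off-diagonal modes in \cite{BHH}. If \eqref{e:spread} holds, then (F2) gives
\begin{equation}\label{e:Lambda}
\Lambda\ge\int_0^1\frac{\#\{(i,j):|z_i-z_j|^2\le t\}}{(t+h)^2}\,dt-\frac{N(h)}h
\ge cn^2\Big(\log\frac1h-1\Big)-C_1n^2.
\end{equation}
For small $\eps$, this implies $\Lambda\gtrsim n^2\ell$ and $\Lambda\ge n^2$.

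\emph{The commutator in the new basis.} Fix $\theta$, and let $K'$ be the part of $K$ outside the diagonal blocks, written in the new basis. Under $\PP_0$, condition on $a$, $b$ and the entries of $K$ inside the blocks. This fixes the basis and the weights, while $K'$ remains isotropic Gaussian, with $\EE|K'_{ij}|^2=\sigma^2:=\eps^2/(n-1)$ outside the blocks. In the space of possible values of $K'$, let
$$\mathcal G=\Big\{\Gamma:\ \sum\omega_{ij}|\Gamma_{ij}|^2\ge\tfrac12\sigma^2\Lambda,\quad\|(\omega_{ij}\Gamma_{ij})\|_2\le C\eps/h\Big\}.$$
The variable $\sum\omega_{ij}|K'_{ij}|^2$ has mean $\sigma^2\Lambda$ and variance $\lesssim\sigma^4\Lambda/h$. If $\Lambda\ge n^2$, then Chebyshev's inequality and (F1) show that $\mathcal G$ has Gaussian measure at least $1/2$, for a suitable $C$. By Gaussian isoperimetry, the event
$$\mathcal E_\theta=\big\{\Lambda\ge n^2,\ \mathrm{dist}_{\mathrm F}(K',\mathcal G)>C_2\eps^2\sqrt n\big\}$$
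has $\PP_0$-probability at most $e^{-cC_2^2n^2\eps^2}$. For large $C_2$, Lemma~\ref{l:compare} gives $\PP(\mathcal E_\theta)\le e^{-2n}$.

By Fubini's theorem and Markov's inequality, the $\PP$-probability that $\mathcal E_\theta$ occurs for at least a quarter of all $\theta$ is at most $4e^{-2n}$. So with probability at least $1-5e^{-2n}\ge1-e^{-n}$, \eqref{e:spread} holds and some $\theta$ satisfies \eqref{e:rough} while $\mathcal E_\theta$ fails. Fix this $\theta$, and fix $\Gamma\in\mathcal G$ with $\nF{K'-\Gamma}\le C_2\eps^2\sqrt n$.

\emph{The test matrix.} Put $H=(\omega_{ij}\Gamma_{ij})$ and $\Phi=\langle H,\Gamma\rangle$. By \eqref{e:Lambda}, $\Phi\gtrsim n\eps^2\ell$. Moreover,
$$\|H\|_2\le C\eps/h\le1,\qquad\nF H^2\le\Phi/h,\qquad\nF{[H,A_0]}^2+\nF{[H,B_0]}^2\le\Phi.$$
Since $\eps\sqrt n\lesssim\sqrt{\Phi/\ell}$, these bounds and \eqref{e:rough} give, for small $\eps$,
\begin{gather*}
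\langle H,[A,B]\rangle=\langle H,K'\rangle\ge\Phi-C_2\eps^2\sqrt{n\Phi/h}\ge\Phi/2,\\
\big(\nF{[H,A]}^2+\nF{[H,B]}^2\big)^{1/2}\le\sqrt\Phi+2\|H\|_2\,h\sqrt{3n}\le2\sqrt\Phi.
\end{gather*}
Lemma~\ref{l:dual} yields $\Phi/2\le2\sqrt{\Phi J}+J$. Hence $J\ge\Phi/25\gtrsim n\eps^2\ell$.
\end{proof}

\section{Upper bound}

\begin{theo}[\bf upper bound for most pairs]\label{t:upper}
If $n^{-1/50}\le\eps\le\eps_0$ and $\delta=\eps/\sqrt n$, then $J(A,B)\le c_2\eps^2\ell$ with $\PP_{n,\delta}$-probability at least $1-e^{-n}$.
\end{theo}

We need two auxiliary results. The first is an elementary form of the regularization of determinants by Gaussian noise, an idea due to \'Sniady \cite{Sniady}.

\begin{lem}\label{l:noise}
Let $0<\eps,\eta\le1$. Let $M$ be a square matrix of size at most $n$, and let $Z$ be of the same size, with independent circular complex Gaussian entries of variance $1/n$. Then
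$$\tfrac12\log\det(M^*M+\eta^2)-\EE\log|\det(M+\eps Z)|
\le\min\Big(\frac{4n\eta}{\eps^2},\ \frac{n\eta^2}{2\sigma_{\min}(M)^2}\Big).$$
\end{lem}

\begin{proof}
By unitary invariance we may take $M=\mathrm{diag}(\sigma_j)$ with $\sigma_j\ge0$. By subharmonicity, the mean of $\log|\det(X+\zeta Y)|$ over $|\zeta|=1$ is at least $\log|\det X|$. Hence replacing any set of entries of $Z$ by zeros can only decrease $\EE\log|\det(M+\eps Z)|$. Replacing all of them gives the second bound.

For the first, keep only the $k\times k$ corner $Z_k$ corresponding to the $\sigma_j\le\sqrt\eta$. The other singular values contribute at most $n\eta/2$ to the difference. Subharmonicity in $\zeta$ of $\log|\det(\zeta M_k+\eps Z_k)|$ gives
$$\EE\log|\det(M_k+\eps Z_k)|\ge\EE\log|\det(\eps Z_k)|\ge\frac k2\log\frac{\eps^2k}{e^2n}.$$
The last step holds because $n^k|\det Z_k|^2$ is distributed as a product of Gamma variables of shapes $j=1,\dots,k$, whose logarithms have means at least $\log j-1$. As $\sigma_j^2+\eta^2\le2\eta$ in the corner, its contribution is at most $\frac k2\log\frac{2e^2n\eta}{\eps^2k}\le en\eta/\eps^2$.
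\end{proof}

The second result bounds $J$ when $B$ is a Gaussian band matrix. Its variance profile is the one that appears in Hoppe's model when one matrix is diagonalized \cite{Hoppe,BHH}. Put $\chi=2/\beta-1$.

\begin{lem}\label{l:gauss}
Let $n^{-1/50}\le\eps\le\eps_0$, and let $A=\mathrm{diag}(a)$ satisfy $|a|^2=n$ and \eqref{e:spread}. Let $w\asymp\eps^2$ and $s\asymp1/(n\eps^2)$. If $B$ is a centered self-adjoint Gaussian matrix with
$$\EE\,b_{ij}b_{kl}=s_{ij}(\delta_{il}\delta_{jk}+\chi\,\delta_{ik}\delta_{jl}),\qquad s_{ij}=\frac{sw^2}{w^2+(a_i-a_j)^2},$$
then $\EE J(A,B)\lesssim n\eps^2\ell$.
\end{lem}

\begin{proof}
We bound $J$ by Henrici's departure from normality \cite{Henrici} of a perturbation of $A+\mathrm iB$. We then write this departure as an integral, over $x\in\RR$, of the effect of the entries $b_{ij}$ that cross the level $x$.

\emph{Step 1: large eigenvalues.} By \eqref{e:spread} and dyadic summation,
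$$\Theta:=\sum_{i,j}s_{ij}|a_i-a_j|\le sw^2\sum_{i,j}\frac1{\max(|a_i-a_j|,w)}\lesssim n\eps^2\ell.$$
By averaging, there is a partition of $\RR$ into unit cells for which the sum of $s_{ij}$ over pairs in different cells is at most $\Theta$. Let $I$ consist of the indices in cells meeting $[-1/\eps,1/\eps]$. At most $n\eps^2$ indices lie outside $I$. Round their $a_i$ down to the endpoints of their cells, and delete the $b_{ij}$ for which $i,j$ lie in different cells and not both in $I$. The result is the direct sum of the corner $(A_I,B_I)$ and a commuting pair. Therefore
$$\EE J(A,B)\le2\,\EE J(A_I,B_I)+2\Theta+2n\eps^2.$$
From now on all indices range over $I$, and we drop the subscript. Thus the matrices have size at most $n$, and $|a_i|\le2/\eps$.

\emph{Step 2: the Schur form.} Let $T=A+\mathrm iB+\eps Z$, with $Z$ as in Lemma~\ref{l:noise} and independent of $B$, and let $\lambda_i$ be its eigenvalues. The strictly triangular part of the Schur form of $T$ has squared norm $2\big(\nF{(T+T^*)/2}^2-\sum(\re\lambda_i)^2\big)$. Removing it leaves a normal matrix, so
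$$\EE J(A,B)\le4n\eps^2+4\Big(\sum a_i^2-\EE\sum(\re\lambda_i)^2\Big).$$
For real $t$ we have $t^2=\int_\RR(|t-x|-|x|+t\operatorname{sgn}x)\,dx$, with a nonnegative integrand. Since $\EE\sum\re\lambda_i=\sum a_i$, the last bracket equals $\int_\RR\varphi(x)\,dx$, where
$$\varphi(x)=\sum|a_i-x|-\EE\sum|\re\lambda_i-x|.$$
For $|x|>2/\eps$ all $a_i-x$ have the same sign, so $\varphi(x)\le0$ by the triangle inequality. It remains to prove
\begin{equation}\label{e:goal}
\int_{|x|\le2/\eps}\varphi(x)\,dx\lesssim n\eps^2\ell.
\end{equation}

\emph{Step 3: determinants.} Fix $x$. Call $(i,j)$ \emph{crossing} if exactly one of $a_i,a_j$ is smaller than $x$, and write $\sum^\times$ for a sum over crossing pairs. For $0\le t\le1$, obtain $B_t$ from $B$ by multiplying the crossing entries by $\sqrt t$. For $z=x+\mathrm iy$, put $M_t=A+\mathrm iB_t-z$. Taking imaginary parts of quadratic forms, and using (F1), we get
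\begin{equation}\label{e:decay}
\sigma_{\min}(M_t)\ge|y|-\|B_t\|_2,\qquad\EE\|B_t\|_2\lesssim1/\eps.
\end{equation}

The matrix $A-x+\mathrm iB_0$ is the direct sum of two blocks, each with a semidefinite Hermitian part. Its eigenvalues $\mu_i$ therefore satisfy $\sum|\re\mu_i|=\sum|a_i-x|$. Now apply the identity $\pi|\re\zeta|=\int_0^\infty\log|1+\zeta^2/y^2|\,dy$ to the $\mu_i$ and the $\lambda_i-x$. The absolute value of the integrand has integral $O(|\zeta|)$, so Fubini's theorem gives
$$\pi\varphi(x)=\int_0^\infty\big(D(x+\mathrm iy)+D(x-\mathrm iy)\big)\,dy,$$
where $D(z)=\EE\log|\det M_0|-\EE\log|\det(T-z)|$.

Set $\eta=\eps^6$ and $f(t)=\EE\log\det(M_t^*M_t+\eta^2)$. Then
\begin{equation}\label{e:D}
D(z)\le\tfrac12\big(f(0)-f(1)\big)+\rho(z),
\end{equation}
where $\rho(z)$ is the expectation of the bound in Lemma~\ref{l:noise} for $M=M_1$. Splitting the integral at $|y|=\|B\|_2+1$ and using \eqref{e:decay}, we get $\int\rho\,dy\lesssim n\eta\eps^{-3}$. The contribution of $\rho$ to \eqref{e:goal} is thus $O(n\eta\eps^{-4})=O(n\eps^2)$.

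\emph{Step 4: interpolation.} Following Girko's Hermitization \cite{Girko}, consider
$$\mathcal M=\begin{pmatrix}\eta&M_t\\-M_t^*&\eta\end{pmatrix},\qquad
R=\mathcal M^{-1}=\begin{pmatrix}\eta P'&-M_tP\\PM_t^*&\eta P\end{pmatrix},$$
where $P=(M_t^*M_t+\eta^2)^{-1}$ and $P'=(M_tM_t^*+\eta^2)^{-1}$. Then $f(t)=\EE\log\det\mathcal M$. Regard $\mathcal M$ and $R$ as arrays of $2\times2$ blocks indexed by $(i,j)$. We have
$$\mathcal M_{ij}=\delta_{ij}\begin{pmatrix}\eta&a_i-z\\-(a_i-\bar z)&\eta\end{pmatrix}+(B_t)_{ij}F,
\qquad F=\begin{pmatrix}0&\mathrm i\\\mathrm i&0\end{pmatrix},$$
and, for some $u_i,v_i>0$ and $g_i\in\mathbb C$,
$$E_i:=\EE R_{ii}=\begin{pmatrix}u_i&-\bar g_i\\g_i&v_i\end{pmatrix},\qquad
-FE_iF=\begin{pmatrix}v_i&g_i\\-\bar g_i&u_i\end{pmatrix}.$$
Let $r=\EE\|R\|_2^2$. Since $\|R\|_2^{-2}=\sigma_{\min}(M_t)^2+\eta^2$, we have $r\le\eta^{-2}$, and \eqref{e:decay} gives $\int r\,dy\lesssim\eps^{-1}\eta^{-2}$. The covariance operator of $B_t$ is at most $2s$, and each entry of $R$ has gradient $O(\|R\|_2^2)$ as a function of $B_t$. The Poincar\'e inequality gives the first of the bounds
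\begin{equation}\label{e:errors}
\EE\|R_{ii}-E_i\|_2^2\lesssim s\eta^{-2}r,\qquad\sum_j\EE\|R_{ji}\|_2^2\le2r,
\end{equation}
and the second holds because a block column consists of two columns of $R$.

Gaussian integration by parts gives
$$f'(t)=-\frac12\sum\nolimits^\times s_{ij}\,\EE\tr\big(FR_{jj}FR_{ii}+\chi FR_{ji}FR_{ji}\big).$$
Now $-\tr(FE_jFE_i)=u_iv_j+u_jv_i+2\re(g_ig_j)\ge-2|g_i||g_j|$. With \eqref{e:errors} and $ns\asymp\eps^{-2}$, this yields
\begin{equation}\label{e:derivative}
-f'(t)\le\sum\nolimits^\times s_{ij}|g_i||g_j|+C\eps^{-4}\eta^{-2}r.
\end{equation}
The last term contributes $O(\eps^{-6}\eta^{-4})=O(\eps^{-30})=O(n\eps^2)$ to \eqref{e:goal}.

\emph{Step 5: bounds on $g_i$ that do not depend on $\eta$.} Let $S$ be the matrix with entries $ts_{ij}$ for crossing pairs and $s_{ij}$ otherwise. Integration by parts also gives
$$\EE\,(B_t)_{ij}R_{ji}=-S_{ij}\,\EE\big(R_{jj}FR_{ii}+\chi R_{ji}FR_{ji}\big).$$
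Insert this in the $(i,i)$ block of $\EE\,\mathcal MR=\mathrm{Id}$ and use \eqref{e:errors}. With $\alpha_i=a_i-z+(Sg)_i$, we obtain
\begin{equation}\label{e:dyson}
\begin{pmatrix}\eta+(Sv)_i&\alpha_i\\-\bar\alpha_i&\eta+(Su)_i\end{pmatrix}E_i=\mathrm{Id}+e_i,
\qquad\|e_i\|_2\le\xi:=Cns^2\eta^{-4}.
\end{equation}
Since $n\ge\eps^{-50}$, we have $\xi\lesssim\eps^{22}$. So $\xi\le1$ and $ns\xi\le\eta^2$.

Let $p_i=\det E_i=u_iv_i+|g_i|^2$. Taking determinants in \eqref{e:dyson} shows that
\begin{equation}\label{e:far}
|g_i||\alpha_i|\le2.
\end{equation}
Next we use a Perron--Frobenius argument familiar from the study of Dyson equations \cite{AEK}. Multiply \eqref{e:dyson} on the right by the adjugate of $E_i$, whose norm is at most $1/\eta$. The $(2,2)$ entry gives $p_i(\eta+(Su)_i)\le u_i+\xi/\eta=:\tilde u_i$. Also $(S\tilde u)_i\le(Su)_i+ns\xi/\eta\le(Su)_i+\eta$. Hence
$$p_i(S\tilde u)_i\le\tilde u_i.$$
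Write $x=x_0+qw$ with $x_0\in[0,w)$ and $q\in\mathbb Z$, and let
$$I_k=\{i:\ x_0+kw\le a_i<x_0+(k+1)w\}.$$
No pair in $I_k$ is crossing, so $S_{ij}\ge s/2$ for $i,j\in I_k$. Summing the last inequality over a nonempty $I_k$ and cancelling $\sum_{i\in I_k}\tilde u_i>0$, we find
\begin{equation}\label{e:near}
\sum_{i\in I_k}|g_i|^2\le\sum_{i\in I_k}p_i\le2/s.
\end{equation}

\emph{Step 6: summation.} Put
$$G_k=\sum_{i\in I_k}|g_i|,\qquad\nu_k=s|I_k|,\qquad\tau_k=\sum_l\frac{\sqrt{\nu_l}}{(1+|k-l|)^2}\ge\sqrt{\nu_k}.$$
The numbers $\nu_k,\tau_k$ depend on $x_0$, but not on $q$, $y$ or $t$. By \eqref{e:near}, $G_k\le\sqrt{2\nu_k}/s$. For $i\in I_k$ and $j\in I_l$ we have $s_{ij}\lesssim s(1+|k-l|)^{-2}$, so $|(Sg)_i|\le C\tau_k$. If $|y|\ge2C\tau_k$, then $|\alpha_i|\ge|y|/2$, and \eqref{e:far} gives $G_k\le4\nu_k/(s|y|)$. Consequently,
$$\int_\RR G_k^2\,dy\lesssim s^{-2}\big(\nu_k\tau_k+\nu_k^2/\tau_k\big)\lesssim s^{-2}\tau_k^3.$$
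By Cauchy--Schwarz, uniformly in $t$,
$$\int_\RR\sum\nolimits^\times s_{ij}|g_i||g_j|\,dy\lesssim\frac1s\sum_{k<q\le l}\frac{(\tau_k\tau_l)^{3/2}}{(l-k)^2}.$$
Only nonempty $I_k,I_l$ occur here, so $l-k\lesssim1/(\eps w)\asymp\eps^{-3}$. When we sum over $q$, each pair $k<l$ is counted $l-k$ times, and the total is $\lesssim s^{-1}\ell\sum_k\tau_k^3$. By Young's convolution inequality and \eqref{e:spread},
$$\sum_k\tau_k^3\lesssim\sum_k\nu_k^{3/2}\le\Big(\sum_k\nu_k\Big)^{1/2}\Big(\sum_k\nu_k^2\Big)^{1/2}
\le(ns)^{1/2}\big(s^2N(w)\big)^{1/2}\lesssim\frac1w.$$
Integrating over $x_0\in[0,w)$ and $t\in[0,1]$, we see from \eqref{e:D} that the main term of \eqref{e:derivative} contributes $O(\ell/s)=O(n\eps^2\ell)$. This proves \eqref{e:goal} and the lemma.
\end{proof}

It remains to pass from the Gaussian matrix to the uniform one.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Fix $a$ satisfying \eqref{e:spread}. Under $\PP$ and given $a$, the matrix $B$ is uniform on $\Omega_a$. For $w,s>0$, let $\gamma$ be the Gaussian law with the covariance in Lemma~\ref{l:gauss}. Its density is proportional to
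$$\exp\Big(-\frac{\beta\,V(B)}{4sw^2}\Big),\qquad V(B)=w^2\nF B^2+\nF{[A,B]}^2.$$
With $Q=Q(w)=n^{-2}\sum_{i,j}w^2/(w^2+(a_i-a_j)^2)\ge1/n$, we have
$$\EE_\gamma\nF B^2=sn^2(Q+\chi/n),\qquad\EE_\gamma\nF{[A,B]}^2=sw^2n^2(1-Q).$$
The function $Q$ is increasing. It is $\gtrsim w$ for $w\le1$ by (F2), and $\lesssim w$ for $w\ge\eps^2$ by \eqref{e:spread}. So the ratio of the second expectation to the first is $\lesssim w$ for $w\le1$, and $\gtrsim w$ for $\eps^2\le w\le c$. Let $\kappa=n^{-1/2}$. By continuity we can choose $w\asymp\eps^2$, and then $s\asymp1/(n\eps^2)$, so that
$$\EE_\gamma\nF B^2=(1-\kappa)n,\qquad\EE_\gamma\nF{[A,B]}^2=(1-3\kappa)n\eps^2.$$
The two variances are $O(sn)=O(\eps^{-2})$ and $O(sw^2n\eps^2)=O(\eps^4)$. By Chebyshev's inequality, with $\gamma$-probability at least $1/2$,
$$(1-2\kappa)n\le\nF B^2\le n,\qquad(1-4\kappa)n\eps^2\le\nF{[A,B]}^2\le(1-2\kappa)n\eps^2.$$
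Such a $B$ lies in $\Omega_a$ and has $V(B)\ge(1-4\kappa)V_*$, where $V_*=n(w^2+\eps^2)$.

Let $\gamma_*$ be the value of the density of $\gamma$ where $V=V_*$. Since $\kappa V_*/(sw^2)\lesssim n^{3/2}$, it follows that $\frac12\le\mathrm{vol}(\Omega_a)\,\gamma_*\,e^{Cn^{3/2}}$. On all of $\Omega_a$ we have $V\le V_*$, so the density there is at least $\gamma_*$. Hence the uniform law on $\Omega_a$ is at most $2e^{Cn^{3/2}}\gamma$.

As $\sqrt J$ is $1$-Lipschitz, Lemma~\ref{l:gauss} and Gaussian concentration give
$$\gamma\Big(\sqrt{J(A,B)}>C\eps\sqrt{n\ell}+\eps\sqrt n\Big)\le e^{-n\eps^2/(4s)}\le e^{-cn^2\eps^4}\le e^{-cn^{1.9}}.$$
Combining this with Lemma~\ref{l:spread} and \eqref{e:scale}, the bound of the theorem fails with probability at most $2e^{Cn^{3/2}-cn^{1.9}}+e^{-2n}+2^{-n^2/4}\le e^{-n}$.
\end{proof}

Theorems~\ref{t:lower} and~\ref{t:upper} together prove Theorem~\ref{t:main}.

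\begin{remark}\label{r:worst}
The exceptional set in Theorem~\ref{t:upper} cannot be removed. Let $4\mid n$, and let $t,\alpha>0$ satisfy $\sqrt2\,nt^2=\eps$ and $\alpha^2+t^2=2/n$. The matrices
$$A=\alpha I_{n/2}\oplus(t\sigma_z\otimes I_{n/4}),\qquad B=\alpha I_{n/2}\oplus(t\sigma_x\otimes I_{n/4})$$
have unit Frobenius norm, and $\nF{[A,B]}=\eps/\sqrt n$. Lemma~\ref{l:dual} with $H=0\oplus(\mathrm i\sigma_y\otimes I_{n/4})$ gives $nt^2\le2\sqrt{nt^2J}+J$, so $J\ge\eps/9$.
\end{remark}

\begin{remark}
We have not optimized the exponent $1/50$, and we do not prove the upper bound for smaller $\eps$. For real matrices, the lower bounds also hold when $U$ must be orthogonal, but our upper bound uses a complex Schur basis. We leave open whether $J/(\eps^2\log(1/\eps))$ converges as $n\to\infty$ and then $\eps\to0$.
\end{remark}

\end{document}
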